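# Exact Penalties for Reward-Only Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent can be kept away from unsafe terminal states by penalising them. The *Minmax penalty* of an environment is the threshold above which such a penalty makes every optimal policy minimise the probability of failure, whatever the bounded task rewards are. Nangue Tasse et al. (2023) bounded it using the diameter $D$ and the controllability of the environment. We determine it exactly in every finite environment, as a distance between occupancy measures. For controllable environments, the formula can be evaluated in polynomial time. For general environments of diameter $D$, we approximate it in polynomial time within a factor of $D+1$. For every rational $D>1$, we prove that achieving any smaller factor is NP-hard.

## 1 Introduction

The simplest way to tell a reinforcement learning (RL) agent that a state is unsafe is to end the episode there with a negative reward. This leaves the learning algorithm untouched, but someone has to choose the number. If the same environment is used for many tasks, one would like to choose it once, and no larger than necessary.

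Nangue Tasse et al. (2023) call this number the Minmax penalty. Their main theorem concerns environments with rewards in $[R_{\rm MIN},R_{\rm MAX}]$, diameter $D$ and controllability $C>0$. It asserts that penalties of magnitude above $(R_{\rm MAX}-R_{\rm MIN})D/C$ give safe optimal policies, and that smaller ones give unsafe optimal policies. The first assertion holds for constant penalties. The second does not hold: the bound can exceed the true threshold by an arbitrarily large factor, even when $D=1$ (Section 5). Moreover, $C$ is defined by a minimum over exponentially many pairs of policies.

We therefore ask what the threshold is, and how closely an efficient algorithm can approach it. Our contributions are: (i) **The exact Minmax penalty**: we give a formula that is both sufficient and necessary in every finite environment, and evaluate it in polynomial time under the controllability hypothesis of the earlier theorem (Theorem 1); (ii) **Bounds within a factor of $D+1$**: we give upper and lower bounds whose ratio is at most $D+1$, the upper one never worse than the earlier bound (Theorem 2); (iii) **Optimality of this factor**: we prove that no polynomial-time algorithm achieves a smaller factor unless $\mathrm P=\mathrm{NP}$ (Theorem 3).

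## 2 Background

An *environment* has a finite state set $\mathcal S$, finite action sets, transition probabilities $P(t\mid s,a)$, absorbing states $\mathcal G$, and unsafe absorbing states $\mathcal G^!\subset\mathcal G$. Entering $\mathcal G^!$ is a *failure*. The internal states are $\mathcal I=\mathcal S\setminus\mathcal G$, and a *pair* $(s,a)$ is an internal state with one of its actions. We write

$$P_{sa}v=\sum_{t\in\mathcal I}P(t\mid s,a)v(t),\qquad w(s,a)=1-P(\mathcal G^!\mid s,a).$$

Policies are deterministic and stationary, and are defined on $\mathcal I$. A policy is *proper* if it reaches $\mathcal G$ almost surely from every state. The set $\Pi$ of proper policies is assumed non-empty.

For $\pi\in\Pi$, the *occupancy measure* $x^\pi_s$ lists the expected number of uses of each pair, starting from $s$. The vector $x^\pi_{sa}$ does the same when the first action is $a$ and $\pi$ is followed afterwards. The failure probability of $\pi$ is $q^\pi(s)=(\mathbf 1-w)\cdot x^\pi_s$. Put $q(s)=\min_{\pi\in\Pi}q^\pi(s)$. A proper policy is *safe* if $q^\pi=q$, and $\Pi_0$ denotes the set of safe policies. We assume $\Pi_0\ne\Pi$, since otherwise every penalty works.

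Write $\alpha=-R_{\rm MIN}$ and $\beta=R_{\rm MAX}$. Both are non-negative, because the reward is $0$ after absorption, and we assume $\alpha+\beta>0$. Transitions that do not fail have rewards in $[-\alpha,\beta]$. Their expected contributions, pair by pair, form an arbitrary vector $r$ in the box

$$B=\{r:\ -\alpha w\le r\le\beta w\}.$$

Transitions that fail have reward $-\lambda$, and we call $\lambda$ the *penalty*. Thus $V^\pi(s)=r\cdot x^\pi_s-\lambda q^\pi(s)$. A policy is optimal if it maximises the expected return from every state.

As in Nangue Tasse et al. (2023), we make the stochastic shortest path assumption. A *task* is a vector $r\in B$ under which each improper policy has return $-\infty$ from some state. This condition does not depend on $\lambda$. We assume that a task exists, so either $\alpha>0$ or all policies are proper.

The *diameter* is $D=\max_{s\in\mathcal I,\,\pi\in\Pi}\mathbf 1\cdot x^\pi_s$. Let $C$ be the smallest non-zero value of $\max_s|q^{\pi_1}(s)-q^{\pi_2}(s)|$ over $\pi_1,\pi_2\in\Pi$. Definition 2 of Nangue Tasse et al. (2023) takes the minimum over all $\pi_1\ne\pi_2$, and the environment is *controllable* if that minimum is positive. In that case the two definitions agree and the safe policy is unique. Ours also covers environments with ties. In computational statements, all data are rational and given explicitly.

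## 3 Characterising the Minmax Penalty

We first measure how much failure probability a single action adds.

**Definition 1 (Safety Gap).** The safety gap of a pair is
$$\Delta(s,a)=1-w(s,a)+P_{sa}q-q(s).$$
The pair is *neutral* if $\Delta(s,a)=0$ and *risky* if $\Delta(s,a)>0$.

Gaps are non-negative, and a proper policy is safe exactly when it uses only neutral pairs (Appendix A.1).

Next we measure how attractive a task can make a risky pair. Suppose that one agent takes a risky action and then behaves safely, while a second agent is safe throughout. Rewards on pairs that they use equally often cancel. The task can favour the first agent only where the second is unable to imitate it.

To make this precise, call $y\ge0$ a *flow from $s$* if
$$\sum_b y(t,b)-\sum_{(t',b)}P(t\mid t',b)\,y(t',b)=\mathbb 1[t=s]\qquad\text{for all }t\in\mathcal I .$$
Let $F(s)$ be the polyhedron of flows from $s$ that vanish on risky pairs. It contains $x_s^\pi$ for every $\pi\in\Pi_0$. For a vector $z$ with positive and negative parts $z^+,z^-\ge0$, put
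$$\Phi(z)=\max_{r\in B}r\cdot z=\beta\,w\cdot z^++\alpha\,w\cdot z^- .$$

**Definition 2 (Imitation Distance).** The imitation distance of a risky pair is
$$h(s,a)=\max_{\pi\in\Pi_0}\ \min_{y\in F(s)}\ \Phi(x^\pi_{sa}-y).$$

**Definition 3 (Exact Minmax Penalty).**
$$\Lambda=\max_{(s,a)\text{ risky}}\ \frac{h(s,a)}{\Delta(s,a)} .$$

The number $\Lambda$ depends only on the dynamics and the reward range. Our first theorem shows that it is the threshold we are looking for.

**Theorem 1 (Exact Safety Bounds).** *In every environment:*

*(i) If $\lambda>\Lambda$, then for every task the optimal policies are exactly the safe policies that maximise the task return among safe policies.*

*(ii) If $\lambda<\Lambda$, then there is a task for which no optimal policy is safe.*

*(iii) If the safe policy $\pi$ is unique, and in particular if the environment is controllable, then $\Lambda$ is computable in polynomial time. If in addition all policies are proper, then*
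$$\Lambda=\max_{(s,a)\text{ risky}}\frac{\Phi(x^\pi_{sa}-x^\pi_s)}{\Delta(s,a)} .$$

The theorem charges the same penalty for every failure. An upper bound on the unsafe rewards alone cannot guarantee safety. For example, let the task reward be zero and let there be two actions, both ending the episode. One always fails, with penalty $\lambda$. The other fails with probability $1/2$, with penalty $3\lambda$. The first is optimal for every $\lambda>0$.

## 4 Approximating the Minmax Penalty

When several actions are equally safe, Definition 2 may range over exponentially many policies. We now bound $\Lambda$ from both sides by simpler quantities.

For a reward vector $r$, define the best safe return and the corresponding advantage by
$$W_r(s)=\max_{\pi\in\Pi_0}r\cdot x^\pi_s,\qquad A_r(s,a)=r(s,a)+P_{sa}W_r-W_r(s).$$
The lower bound tests one reward vector per risky pair. Let $r^{sa}$ equal $\beta w(s,a)$ at $(s,a)$, equal $-\alpha w(s,b)$ at $(s,b)$ for $b\ne a$, and vanish elsewhere. Put
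$$L=\max_{(s,a)\text{ risky}}\frac{A_{r^{sa}}(s,a)}{\Delta(s,a)} .$$

The upper bound uses *excursions*. Take a risky action $a$ at $s$, then follow $\pi\in\Pi_0$ until the first arrival in $\{s\}\cup\mathcal G$. Let $u^\pi_{sa}$ list the expected number of uses of each pair during this excursion, and let $e^\pi_{sa}$ be the probability that it ends in $\mathcal G$. With $d(s)=\min_{\pi\in\Pi_0}w\cdot x^\pi_s$, put
$$U=\max_{(s,a)\text{ risky}}\ \max_{\pi\in\Pi_0}\ \frac{\beta\,w\cdot u^\pi_{sa}+\alpha\,e^\pi_{sa}\,d(s)}{\Delta(s,a)} .$$

**Theorem 2 (Approximate Safety Bounds).** *In every environment,*
$$L\ \le\ \Lambda\ \le\ U\ \le\ \min\Big\{(D+1)L,\ \ (\alpha+\beta)\frac DC-\beta\Big\}.$$
*The number $L$ is computable in polynomial time. So is $U$, if $\beta=0$ or all policies are proper.*

Algorithm 1 combines the two theorems. Any penalty above its output makes all optimal policies safe for all tasks.

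> **Algorithm 1: Computing a safe penalty**
>
> **Input:** an environment, $\alpha$, $\beta$, and a bound $\bar D\ge D$ (used only in step 4).
> 1. Compute $q$ and $\Delta$ by linear programming.
> 2. If the safe policy is unique, **return** $\Lambda$.
> 3. If $\beta=0$ or all policies are proper, **return** $U$.
> 4. Otherwise **return** $(\bar D+1)L$.

An algorithm *approximates $\Lambda$ within a factor $\kappa\ge1$* if its output always lies in $[\Lambda,\kappa\Lambda]$. On environments of a given diameter $D$, Algorithm 1 with $\bar D=D$ achieves $\kappa=D+1$. Although $L$ tests very few reward vectors, this guarantee cannot be improved.

**Theorem 3 (Optimality of the Factor).** *Fix a rational $D>1$ and a rational reward range. Consider environments of diameter $D$ in which all policies are proper.*

*(i) If $\beta=0$, it is NP-hard to approximate $\Lambda$ within any fixed factor $\kappa<D+1$.*

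*(ii) For every reward range, it is NP-hard to approximate $\Lambda$ within any fixed factor $\kappa<(D+1)/2$.*

*If the diameter is unrestricted, then for every $\varepsilon\in(0,1)$ it is NP-hard to approximate $\Lambda$ within $2^{n^{1-\varepsilon}}$, where $n$ is the input length.*

For a single known task, the threshold penalty is computable in polynomial time (Lemmas 1 and 2 below). The difficulty comes from requiring one penalty for all tasks. By Theorem 1(iii), it also requires ties between safe policies.

## 5 Examples

We compare $\Lambda$ with the earlier bound $(\alpha+\beta)D/C$ in three controllable environments. Each value follows from the formula in Theorem 1(iii).

### 5.1 What is the Minmax penalty of the chain-walk?

In the chain-walk of Nangue Tasse et al. (2023), actions $a_1$ and $a_2$ move from $s_0$ to $s_2$ with probabilities $1-p$ and $p$ respectively, and fail otherwise. State $s_2$ stays in place with probability $p$ and otherwise reaches a safe goal. We identify its two identical actions.

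For $p<1/2$, the only risky pair is $(s_0,a_2)$, with gap $1-2p$. The vector $x^\pi_{s_0a_2}-x^\pi_{s_0}$ equals $1$ at $(s_0,a_2)$, $-1$ at $(s_0,a_1)$, and $-(1-2p)/(1-p)$ at $s_2$. Hence
$$\Lambda=\frac{\beta p+\alpha(1-p)}{1-2p}+\frac{\alpha}{1-p}.$$
For $p=1/4$ and rewards in $[-1,0]$, this gives $\Lambda=17/6$, whereas $D/C=4$. An unsafe reward of $-3$ therefore gives safe optimal policies for every task. This contradicts part (ii) of their Theorem 1.

### 5.2 Can $D$ and $C$ alone give a better bound?

Not better than the one in Theorem 2. Given $D\ge1$ and $C\in(0,1]$, take one internal state with two actions, each staying in place with probability $1-1/D$. One action never fails. The other fails with probability $C/D$ per step. All remaining probability goes to a safe goal. This environment has diameter $D$ and controllability $C$, and
$$\Lambda=\frac{\beta(1-C/D)+\alpha}{C/D}=(\alpha+\beta)\frac DC-\beta .$$

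### 5.3 How conservative can such a bound be?

Take one internal state and three actions that end the episode, failing with probabilities $0$, $1-\varepsilon$ and $1$, where $0<\varepsilon\le1/2$. Let rewards lie in $[-1,0]$. Then $D=1$ and $D/C=1/\varepsilon$, while $\Lambda=U=1/(1-\varepsilon)\le2$. So the earlier bound does not approximate $\Lambda$ within any function of the diameter.

## 6 Limitations

**Known dynamics:** Our algorithms need a finite model and its exact transition probabilities. A small perturbation can turn a neutral pair into a risky one with a tiny gap, so $\Lambda$ is not continuous in $P$. We make no claim about learning it from samples.

**Positive rewards:** The optimal factor is exactly $D+1$ when $\beta=0$, and hence also when the reward range is part of the input. For a fixed range with $\beta>0$, we locate it only between $(D+1)/2$ and $D+1$. If such an environment also has improper policies and several safe policies, Algorithm 1 needs a bound on the diameter.

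**Number of actions:** The environments in Theorem 3 have polynomially many actions at one state. We do not determine the optimal factor for a bounded number of actions.

## 7 Related Work

**The Minmax penalty:** The problem and the bound in terms of $D$ and $C$ are due to Nangue Tasse et al. (2023). The same authors continue this work in Nangue Tasse et al. (2026), whose full text we have not been able to consult. As we recall them, revisions of the 2023 manuscript replace the claim of exactness by upper and lower bounds, and argue from the longest path problem that accurate computation is NP-hard. We claim neither of those observations as new. Our contributions are the exact formula, its polynomial-time case, and the optimal approximation factor. Theorem 3 holds even though the diameter is fixed and known.

**Sufficient penalties:** Kolobov et al. (2012) show, in a related model with dead ends, that a large enough finite penalty maximises the probability of reaching the goal. They also restrict attention to the actions that preserve this probability, as we do. Thomas et al. (2021) and Massiani et al. (2021) give sufficient penalties in discounted problems where failure can be avoided. Lemma 2, on a single task, is the ratio test of parametric linear programming (Gass and Saaty, 1955).

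**Occupancy measures and polytopes:** The duality in Lemma 3 between a class of rewards and a distance on occupancy measures is familiar from apprenticeship learning (Syed and Schapire, 2007; Ho and Ermon, 2016). Containment and Hausdorff distance problems for polytopes are known to be hard (Freund and Orlin, 1985; König, 2014). Theorem 3 needs a stronger gap, between exact containment and total variation distance close to $1$. Lemma 4 derives it from Label Cover.

## 8 Conclusion

The Minmax penalty of a finite environment is the largest ratio of imitation distance to safety gap over its risky pairs. It can be computed exactly in polynomial time when the environment is controllable. In general, the best approximation factor achievable in polynomial time at diameter $D$ is $D+1$, unless $\mathrm P=\mathrm{NP}$.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3), 1998.
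- S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM* 45(1), 1998.
- D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3), 1991.
- R. Freund and J. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming* 33, 1985.
- S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly* 2, 1955.
- J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.
- A. Kolobov, Mausam and D. Weld. A theory of goal-oriented MDPs with dead ends. *UAI*, 2012. arXiv:1210.4875.
- S. König. Computational aspects of the Hausdorff distance in unbounded dimension. arXiv:1401.1434, 2014.
- P.-F. Massiani, S. Heim, F. Solowjow and S. Trimpe. Safe value functions. arXiv:2105.12204, 2021.
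- G. Nangue Tasse, T. Love, M. Nemecek, S. James and B. Rosman. ROSARL: Reward-only safe reinforcement learning. arXiv:2306.00035, 2023.
- G. Nangue Tasse, M. Nemecek, T. Love, S. James and B. Rosman. An unreasonably simple approach to safe RL. *Reinforcement Learning Journal* 7, 2026.
- R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 1998.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- G. Thomas, Y. Luo and T. Ma. Safe reinforcement learning by imagining the near future. *NeurIPS*, 2021.

## A Proofs of Theoretical Results

### A.1 Preliminaries

**Fact 1 (Bertsekas and Tsitsiklis, 1991).** *Suppose that a proper policy exists and that, under the reward vector $g$, each improper policy has return $-\infty$ from some state. Then the optimal value function is the unique solution of $v(s)=\max_a\{g(s,a)+P_{sa}v\}$, $s\in\mathcal I$. A policy is optimal if and only if it attains this maximum at every state. Optimal policies are proper.*

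For any flow $y$ from $s$, any reward vector $g$ and any $v\in\mathbb R^{\mathcal I}$, the flow equations give
$$g\cdot y-v(s)=\sum_{(t,b)}y(t,b)\,\big[g(t,b)+P_{tb}v-v(t)\big].\tag{1}$$

A *loop* is the stationary distribution, over pairs, of a recurrent class contained in $\mathcal I$ under some policy. Every improper policy has a loop. If $z$ is a loop, then $w=1$ on its support, and
$$\sum_{(t,b)}z(t,b)\,[P_{tb}v-v(t)]=0\qquad\text{for all }v.\tag{2}$$
Call $g$ *tame* if $g\cdot z\le0$ for every loop $z$. If all these inequalities are strict, then each improper policy has negative average reward on a recurrent class, so Fact 1 applies to $g$.

**Lemma 1.** *If $g$ is tame, then a single $\pi\in\Pi$ maximises $g\cdot x^\pi_s$ for all $s$ simultaneously. The maximum is the least solution $v$ of*
$$v(s)\ge g(s,a)+P_{sa}v\qquad\text{for all pairs }(s,a).$$
*In particular, it is computable by linear programming.*

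**Proof.** Fact 1 applies to $g-\theta\mathbf 1$ for every $\theta>0$. Since $\Pi$ is finite, one policy $\pi$ is optimal along a sequence $\theta\downarrow0$. Passing to the limit shows that $\pi$ maximises $g\cdot x_s^\pi$ at every $s$, and that its value satisfies the inequalities. By (1) with $y=x^\pi_s$, every solution $v$ satisfies $v(s)\ge g\cdot x^\pi_s$. ∎

Apply Lemma 1 to $g=w-\mathbf 1$. It shows that $\Pi_0$ is non-empty, that $\Delta\ge0$, and that $q$ and $\Delta$ are computable in polynomial time. Equation (1), with reward $\mathbf 1-w$ and $v=q$, gives
$$q^\pi(s)-q(s)=\Delta\cdot x^\pi_s\qquad(\pi\in\Pi).\tag{3}$$
So a proper policy is safe exactly when it uses only neutral pairs. By (2), every loop $z$ has $\Delta\cdot z=0$, so loops also use only neutral pairs.

Deleting the risky pairs leaves an environment whose proper policies are $\Pi_0$. We call it the *neutral environment*. Applying Lemma 1 there gives the following property.

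> (∗) If $r$ is tame, then $W_r$ is computable in polynomial time and $A_r\le0$ on neutral pairs. Some $\pi_r\in\Pi_0$ attains $W_r$ at every state, and hence $A_r(t,\pi_r(t))=0$ for all $t$.

Finally, *the tame vectors in $B$ form the closure of the set of tasks*. They form a closed set. Every task is tame, as one sees by averaging the Bellman inequalities of Fact 1 over a loop and using (2). Conversely, let $r\in B$ be tame and $0<\theta<1$, and put $r_\theta=(1-\theta)r-\theta\alpha w\in B$. If a loop exists, then $\alpha>0$, and $r_\theta\cdot z\le-\theta\alpha<0$ for every loop $z$. So $r_\theta$ is a task, and $r_\theta\to r$ as $\theta\to0$.

### A.2 The exact penalty

**Lemma 2.** *For a task $r$, let $\lambda(r)=\max_{(s,a)\text{ risky}}A_r(s,a)/\Delta(s,a)$. If $\lambda>\lambda(r)$, the optimal policies are exactly the safe policies attaining $W_r$ at every state. If $\lambda<\lambda(r)$, no optimal policy is safe.*

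**Proof.** The penalised reward vector is $g=r-\lambda(\mathbf 1-w)$. For $v=W_r-\lambda q$,
$$g(s,a)+P_{sa}v-v(s)=A_r(s,a)-\lambda\Delta(s,a).\tag{4}$$

Let $\lambda>\lambda(r)$. Then (4) is negative on risky pairs. By (∗), it is non-positive on neutral pairs and zero on those used by $\pi_r$. By Fact 1, $v$ is the optimal value function, and every optimal policy is proper and uses only neutral pairs. It is therefore safe. A safe policy $\pi$ has value $r\cdot x_s^\pi-\lambda q(s)$, so it is optimal exactly when it attains $W_r$.

Let $\lambda<\lambda(r)$. If a safe policy were optimal, the optimal value function would be $\max_{\pi\in\Pi_0}V^\pi=v$. But (4) is positive at some risky pair, contradicting Fact 1. ∎

**Lemma 3.** *For every risky pair,*
$$h(s,a)=\max_{r\in B\text{ tame}}A_r(s,a)=\sup_{r\text{ a task}}A_r(s,a).$$

**Proof.** The second equality holds because $A_r$ is continuous in $r$ and the tasks are dense in the compact set of tame vectors in $B$.

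Let $r\in B$ be tame and $y\in F(s)$. By (1) with $v=W_r$, and by (∗), we have $r\cdot y\le W_r(s)$. Hence
$$A_r(s,a)=r\cdot x^{\pi_r}_{sa}-W_r(s)\le r\cdot(x^{\pi_r}_{sa}-y)\le\Phi(x^{\pi_r}_{sa}-y).$$
Minimising over $y$ gives $A_r(s,a)\le h(s,a)$.

Conversely, let $\pi$ attain the maximum in Definition 2. The set $B$ is a non-empty compact box and $F(s)$ is a non-empty polyhedron. By the minimax theorem for bilinear functions, there is $r\in B$ with
$$h(s,a)=\min_{y\in F(s)}\max_{r'\in B}r'\cdot(x^\pi_{sa}-y)=r\cdot x^\pi_{sa}-\sup_{y\in F(s)}r\cdot y .$$
In particular, the supremum is finite. Adding a positive multiple of a loop to a point of $F(s)$ gives another point of $F(s)$, so $r$ is tame. The supremum is at least $W_r(s)$, because $F(s)$ contains the occupancy measures of all safe policies from $s$. Also $r\cdot x^\pi_{sa}\le r(s,a)+P_{sa}W_r$. Thus $h(s,a)\le A_r(s,a)$. ∎

**Proof of Theorem 1 (Exact Safety Bounds).** By Lemma 3, $\Lambda$ is the supremum of $\lambda(r)$ over all tasks. Parts (i) and (ii) now follow from Lemma 2.

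For (iii), first compute $\Delta$. In the neutral environment, choose at each state an action that has positive probability of reducing the graph distance to $\mathcal G$. This gives a proper policy $\pi$ that uses only neutral pairs, so it is safe.

Uniqueness can also be tested by graph search. Another safe policy exists exactly when, for some neutral pair $(s,b)$ with $b\ne\pi(s)$, every state can still reach $\mathcal G$ in the neutral environment with the action at $s$ fixed to $b$.

The vectors $x^\pi_{sa}$ are obtained by solving linear systems. If $\Pi_0=\{\pi\}$, then $h(s,a)$ is the value of the linear program
$$\min\ \beta\,w\cdot\xi+\alpha\,w\cdot\zeta\quad\text{subject to}\quad \xi-\zeta=x^\pi_{sa}-y,\quad \xi,\zeta\ge0,\quad y\in F(s).$$
If in addition all policies are proper, then each state has exactly one neutral action. The flow equations then have a unique solution, so $F(s)=\{x^\pi_s\}$. ∎

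### A.3 The approximate bounds

**Proof of Theorem 2 (Approximate Safety Bounds).** Fix a risky pair $(s,a)$. For $\pi\in\Pi_0$, abbreviate $u^\pi=u^\pi_{sa}$ and $e^\pi=e^\pi_{sa}$. The excursion uses $(s,a)$ once. All its other pairs are neutral pairs at states other than $s$. Telescoping along it gives, for all $g$ and $v$,
$$g\cdot u^\pi-e^\pi v(s)=\sum_{(t,b)}u^\pi(t,b)\,[g(t,b)+P_{tb}v-v(t)].\tag{5}$$
For tame $r$, take $g=r$ and $v=W_r$. By (∗), the right side is at most $A_r(s,a)$, with equality for $\pi=\pi_r$. Therefore
$$A_r(s,a)=\max_{\pi\in\Pi_0}\{r\cdot u^\pi-e^\pi W_r(s)\}.\tag{6}$$

*Step 1: $L\le\Lambda\le U$.* The vector $r^{sa}$ lies in $B$. It is tame because it is non-positive on neutral pairs. So Lemma 3 gives $L\le\Lambda$. Every $r\in B$ satisfies $r\cdot u^\pi\le\beta\,w\cdot u^\pi$ and $W_r(s)\ge-\alpha d(s)$. So (6) and Lemma 3 give $\Lambda\le U$.

*Step 2: $U\le(D+1)L$.* Let $b$ minimise $w(s,b)$ among the neutral actions at $s$. Under $r^{sa}$, a safe policy started at $s$ earns at most $-\alpha w(s,b)$ on its first step and nothing positive afterwards. Hence $W_{r^{sa}}(s)\le-\alpha w(s,b)$. By (6), for every $\pi\in\Pi_0$,
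$$A_{r^{sa}}(s,a)\ge\beta w(s,a)+\alpha e^\pi w(s,b).\tag{7}$$
After $(s,a)$, the next state is internal with probability at most $w(s,a)$. From there, $\pi$ takes at most $D$ steps in expectation. Thus
$$w\cdot u^\pi\le(D+1)\,w(s,a).$$
Next, $d=-W_{-w}\le D$, and $-w$ is tame. By (∗),
$$d(s)\le w(s,b)+P_{sb}d\le(D+1)\,w(s,b).$$
Together with (7), these inequalities give $\beta\,w\cdot u^\pi+\alpha e^\pi d(s)\le(D+1)A_{r^{sa}}(s,a)$. Divide by $\Delta(s,a)$ and take maxima.

*Step 3: $U\le(\alpha+\beta)D/C-\beta$.* Take $g=\mathbf 1-w$ and $v=q$ in (5). This gives
$$0<\Delta(s,a)=(\mathbf 1-w)\cdot u^\pi-e^\pi q(s)\le e^\pi,$$
since $(\mathbf 1-w)\cdot u^\pi$ is the probability that the excursion ends in failure.

Let $\pi'$ agree with $\pi$ except that $\pi'(s)=a$. It reaches $\{s\}\cup\mathcal G$ almost surely from every state, and each excursion from $s$ is absorbed with probability $e^\pi>0$. So $\pi'$ is proper, and $x^{\pi'}_s=u^\pi/e^\pi$.

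By (3), $q^{\pi'}(t)-q^\pi(t)=\Delta(s,a)\,x^{\pi'}_t(s,a)$. The expected number of visits to $s$ is largest when starting at $s$. So this difference is largest at $t=s$, where it equals $c:=\Delta(s,a)/e^\pi>0$. Hence $c\ge C$. Also
$$w\cdot x^{\pi'}_s=\mathbf 1\cdot x^{\pi'}_s-q^{\pi'}(s)\le D-c.$$
It follows that
$$\frac{\beta\,w\cdot u^\pi+\alpha e^\pi d(s)}{\Delta(s,a)}=\frac{\beta\,w\cdot x^{\pi'}_s+\alpha d(s)}{c}\le\frac{(\alpha+\beta)D}{c}-\beta\le\frac{(\alpha+\beta)D}{C}-\beta .$$

*Step 4: computation.* By (∗), $L$ and $d$ are computable in polynomial time.

If $\beta=0$, computing $U$ only requires $\max_{\pi\in\Pi_0} e^\pi$ for each risky pair. Let $g$ equal $-1$ on the neutral pairs at $s$ and $0$ elsewhere. It is tame, $g\cdot u^\pi=0$, and $W_g(s)\le-1$. By (6), the required maximum is $-A_g(s,a)/W_g(s)$.

If all policies are proper, then $\Pi_0$ consists of all policies of the neutral environment. Maximising the numerator of $U$ is then an ordinary stochastic shortest path problem. It starts with $(s,a)$, continues with neutral pairs, and stops on arrival in $\{s\}\cup\mathcal G$. It pays $\beta w$ per step and a further $\alpha d(s)$ on entering $\mathcal G$. All its policies are proper, so Lemma 1 solves it. ∎

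### A.4 Optimality of the factor

A *Label Cover* instance consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, alphabets $\Sigma$ and $\Sigma'$, and a map $\phi_f:\Sigma\to\Sigma'$ for each edge $f$. Labellings $\sigma:X\to\Sigma$ and $\tau:Y\to\Sigma'$ *satisfy* the edge $f=(i,j)$ if $\phi_f(\sigma(i))=\tau(j)$. The *value* of the instance is the largest fraction of edges satisfied by a pair of labellings.

**Fact 2 (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998).** *For every $\gamma\in(0,1)$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\gamma$.*

Fix an integer $k\ge4$ and take $\gamma=1/k^2$. By adding unused labels, we may assume $|\Sigma'|\ge k$. We define two families of probability distributions on $\Omega=Y\times\Sigma'$.

- For $\sigma:X\to\Sigma$, let $\mu_\sigma$ be the law of $(j,\phi_f(\sigma(i)))$ for a uniformly random edge $f=(i,j)$.
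- A *block* is the uniform distribution on a set $\{j\}\times K$ with $K\subseteq\Sigma'$ and $|K|=k$. Let $\mathcal N$ consist of all mixtures of one block, with weight $1-1/k$, and one point mass on $\Omega$, with weight $1/k$.

Since $k$ and the alphabets are fixed, $|\mathcal N|=O(|Y|^2)$. Put
$$\Gamma=\max_{v\in[0,1]^\Omega}\Big(\max_\sigma\mu_\sigma\cdot v-\max_{\nu\in\mathcal N}\nu\cdot v\Big).$$

**Lemma 4.** *If the instance has value $1$, then $\Gamma\ge1-2/k$. If it has value at most $1/k^2$, then $\Gamma=0$.*

**Proof.** Suppose that $\sigma,\tau$ satisfy every edge, and let $v$ be the indicator of $\{(j,\tau(j)):j\in Y\}$. Then $\mu_\sigma\cdot v=1$. Every block gives this set mass at most $1/k$, so $\nu\cdot v\le2/k$ for all $\nu\in\mathcal N$.

Now suppose that the value is at most $1/k^2$. Taking $v=0$ shows $\Gamma\ge0$. It therefore suffices to show that every $\mu_\sigma$ lies in the convex hull of $\mathcal N$.

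Give each $j\in Y$ a label $l$ that maximises $\mu_\sigma(j,l)$. Together with $\sigma$, this labelling satisfies a fraction $\sum_j\max_l\mu_\sigma(j,l)$ of the edges. Hence
$$\sum_{j\in Y}\max_{l\in\Sigma'}\mu_\sigma(j,l)\le1/k^2.\tag{8}$$

Starting from $\mu_\sigma$, repeat the following step. If some $j$ has $k$ labels of positive remaining mass, subtract the largest multiple of the corresponding block that leaves all masses non-negative. Each step sets a new coordinate to zero, so the process ends. The remainder has at most $k-1$ non-zero coordinates for each $j$. By (8), its total mass is at most $(k-1)/k^2<1/k$.

The subtracted part is thus $M\bar\mu$, where $\bar\mu$ is a convex combination of blocks and $M>1-1/k$. So $\mu_\sigma-(1-1/k)\bar\mu$ is non-negative and has mass $1/k$. We can therefore write
$$\mu_\sigma=(1-1/k)\,\bar\mu+(1/k)\,\rho$$
for a probability distribution $\rho$. Drawing a block according to its weight in $\bar\mu$, and independently a point according to $\rho$, expresses $\mu_\sigma$ as a convex combination of members of $\mathcal N$. ∎

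**Proof of Theorem 3 (Optimality of the Factor).** Put $p=1-1/D\in(0,1)$ and $\eta=1-1/k$. We build an environment with one safe goal, one unsafe goal, and internal states $\{s_0\}\cup X\cup\Omega$.

- Each $\omega\in\Omega$ has one action. It stays at $\omega$ with probability $p$ and otherwise reaches the safe goal.
- Each $i\in X$ has an action for every $c\in\Sigma$. It fails with probability $1-p$. Otherwise it draws a uniformly random edge $f=(i,j)$ at $i$ and moves to $(j,\phi_f(c))$.
- State $s_0$ has an action $a$ that fails with probability $1-\eta p$. Otherwise it moves to the endpoint in $X$ of a uniformly random edge.
- State $s_0$ also has an action for every $\nu\in\mathcal N$. It fails with probability $1-p^2$ and reaches the safe goal with probability $p^2/k$. With the remaining probability $\eta p^2$, it moves to a state drawn from $\nu$.

The construction takes time polynomial in the size of the instance and the bit length of $D$. If all states must share one action set, actions can be duplicated without affecting the result of the calculation below.

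*Diameter and gaps.* Every policy is proper, so every $r\in B$ is a task. The expected time to absorption is $D$ from $\Omega$, is $1+pD=D$ from $X$, and is at most $1+pD$ from $s_0$. So the diameter is exactly $D$.

Whatever is done later, the probability of reaching the safe goal from $s_0$ is $\eta p^2$ after action $a$ and $p^2$ after any action $\nu$. From a state of $X$ it is always $p$. So $(s_0,a)$ is the only risky pair, and $\Delta(s_0,a)=p^2/k$.

*The Minmax penalty.* Given $r\in B$, let $v(\omega)=W_r(\omega)=D\,r(\omega)$. As $r$ varies, $v$ ranges over $[-\alpha D,\beta D]^\Omega$, independently of the other coordinates of $r$. Writing $i$ for the endpoint in $X$ of a uniformly random edge, we have
$$A_r(s_0,a)=r(s_0,a)+\max_\sigma\Big\{\eta p\,\mathbb E\big[r(i,\sigma(i))\big]+\eta p^2\mu_\sigma\cdot v\Big\}-\max_{\nu\in\mathcal N}\Big\{r(s_0,\nu)+\eta p^2\nu\cdot v\Big\}.$$
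For fixed $v$, this expression is non-decreasing in $r(s_0,a)$ and in each $r(i,c)$, and non-increasing in each $r(s_0,\nu)$. It is therefore maximised by
$$r(s_0,a)=\beta\eta p,\qquad r(i,c)=\beta p,\qquad r(s_0,\nu)=-\alpha p^2 .$$
Adding a constant to $v$ leaves the expression unchanged, because $\mu_\sigma$ and $\nu$ are probability distributions. So we may let $v$ range over $[0,(\alpha+\beta)D]^\Omega$ instead. Lemma 3 now gives
$$h(s_0,a)=\alpha p^2+\beta\eta(p+p^2)+\eta p^2(\alpha+\beta)D\,\Gamma .$$
Dividing by $p^2/k$,
$$\Lambda=\Lambda_0+(k-1)(\alpha+\beta)D\,\Gamma,\qquad\text{where }\Lambda_0=k\alpha+(k-1)\beta\,(1+1/p)>0 .$$
By Fact 2 and Lemma 4, it is NP-hard to distinguish
$$\Lambda=\Lambda_0\qquad\text{from}\qquad\Lambda\ge\Lambda_1:=\Lambda_0+(k-3)(\alpha+\beta)D .$$
An approximation within any factor $\kappa<\Lambda_1/\Lambda_0$ would distinguish these cases.

*Part (i).* If $\beta=0$, then $\Lambda_1/\Lambda_0=1+(1-3/k)D$. Given $\kappa<D+1$, this exceeds $\kappa$ for a large enough fixed $k$.

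*Part (ii).* In general, $\Lambda_0\le2k(\alpha+\beta)/p$. Since $pD=D-1$,
$$\frac{\Lambda_1}{\Lambda_0}\ge1+\Big(1-\frac3k\Big)\frac{D-1}{2}.$$
Given $\kappa<(D+1)/2$, this exceeds $\kappa$ for a large enough fixed $k$.

*Unrestricted diameter.* Take $k=6$ and $D=2^m$, so that $\Lambda_1/\Lambda_0>2^{m-2}$. If the Label Cover instance has size $N\ge2$, the environment has encoding length $n\le mN^{c_0}$ for some constant $c_0$. Taking $m$ to be a sufficiently large fixed power of $N$ gives $n^{1-\varepsilon}\le m-2$, and the reduction still runs in polynomial time. ∎
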